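# When Stationarity Implies Alignment: Global Guarantees for Bilevel Reinforcement Learning with Linear Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning (RL) tunes a reward through the policy that optimizes it. The convergence theory of PARL and its successors bounds a hypergradient, but does not say whether the resulting policy is good. We show that it need not be, and we give a formulation in which a small hypergradient certifies alignment.

The reward model is linear in $d$ features, and the lower level is a black-box solver for unregularized RL in an arbitrary environment. We perturb the reward with Gaussian noise whose covariance is calibrated by a convex problem that uses no human feedback. Suppose every policy's utility is within $\varepsilon_{\rm app}$ of an affine function of its expected features. Then, at a suitable smoothing level, every calibrated approximate stationary point is within $\varepsilon+O(d\,\varepsilon_{\rm app})$ of the globally best policy. No coverage, uniqueness or Polyak–Łojasiewicz condition is needed.

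Natural hypergradient ascent finds an $\varepsilon$-optimal policy from $\widetilde O(d^2/\varepsilon^2)$ bounded evaluations and polynomially many solver calls. It tolerates an absolute model error of order $\varepsilon/d$, plus an error proportional to each policy's suboptimality with a coefficient of order $1/d$, up to a logarithm. Both tolerances are optimal up to logarithms among all methods that make polynomially many solver calls.

## 1 Introduction

An RL agent is aligned when the policy it learns serves the people who supplied its reward. Chakraborty et al. (2024) modeled this as a bilevel program, PARL. The lower level optimizes a policy for a parametrized reward, and the upper level judges the reward on trajectories of that policy. They proved convergence to a stationary point, and later work has weakened the assumptions and improved the rates. The purpose of the formulation, however, is a good policy. This leaves two questions:

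*(i) Is there a bilevel objective whose approximate stationary points are aligned?*

*(ii) How inaccurate can the reward model be before no efficient bilevel method can align the policy?*

We answer both for linear reward models with a black-box lower level. The designer hands the solver a random reward. Its covariance is enlarged in directions to which the solver does not respond, and reduced in directions where noise is costly. When these effects balance, an error in the reward either appears in the hypergradient or does little harm. Our contributions are as follows.

- **Obstacles in existing formulations.** With tabular rewards, the likelihood objective of PARL has the same optimal policies after every preference label is reversed (Proposition 1). Even with the true utility at the upper level, entropy regularization and environment-independent reward noise leave exponentially flat regions at almost worst-possible policies (Proposition 2).
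- **Stationarity implies alignment.** With calibrated noise, a small hypergradient and a small on-policy model error imply global near-optimality (Theorem 1). The bound contains no state-space size and no distribution-mismatch coefficient.
- **Global convergence.** For approximately linear utilities, a Hessian-free hypergradient method finds an $\varepsilon$-optimal policy from $\widetilde O(d^2/\varepsilon^2)$ evaluations (Theorem 2). The model's error on a policy may grow with that policy's suboptimality.
- **The limit of bilevel alignment.** Theorem 2 tolerates relative error of order $1/(d\sqrt{\log})$. At relative error of order $(\log d)/d$, every method with polynomially many solver calls fails (Theorem 3).

## 2 Related Works

**Bilevel RL.** PARL assumes a unique lower-level optimum, a Polyak–Łojasiewicz condition and an invertible Hessian. Later first-order methods are due to Shen et al. (2024), Yang et al. (2025), Gaur et al. (2025) and Zeng et al. (2026). Gaur et al. (2026) reach squared hypergradient norm $\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ samples. These works allow more general rewards and upper objectives than we do, and their conclusions concern stationarity. We know of no earlier result that derives global alignment from a small hypergradient without assuming coverage or a favorable landscape. Proposition 1 is related to the observation that proper scores reward a forecaster for steering toward predictable outcomes (Boeken et al., 2025).

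**Preference-based RL and misspecified bandits.** With an RL solver and an exactly linear preference model, Schlaginhaufen et al. (2025) use $\widetilde O(e^Rd^3/\varepsilon^2)$ labels, where $R$ is the range of returns. Abstractly, our problem is a linear bandit accessed through an optimization oracle. In the exactly linear case the rate $d^2/\varepsilon^2$ is necessary (Wagenmaker et al., 2022), and design-based methods attain it up to logarithms (Hazan and Karnin, 2016).

When the action set is known, uniform misspecification is amplified by $\sqrt d$ (Lattimore et al., 2020). Relative misspecification was introduced by Liu et al. (2023) and can be tolerated up to order $1/\sqrt d$ (Liu et al., 2024). We show that with solver access these scales become $d$ and $1/d$. Our lower bound combines the near-orthogonality argument of that literature with a hidden extreme point, in the spirit of Bárány and Füredi (1987).

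**Perturbed optimization.** Differentiating through a perturbed maximizer is standard (Berthet et al., 2020), and our update has the form of a natural evolution strategy (Wierstra et al., 2014). Exploration shaped to the action set goes back to Abernethy et al. (2008). The closest techniques are the perturbed-leader bandit algorithms of Lévy et al. (2025) and Wei (2026). The latter covers general action sets and Gaussian perturbations. Our calibration problem is a Gaussian variational problem (Challis and Barber, 2013), and is a shifted, regularized form of the minimal mean width position (Giannopoulos and Milman, 2000).

## 3 Problem Formulation

Fix an environment and a policy class $\Pi$. The state and action spaces are arbitrary. A trajectory has features $\phi(\tau)=\sum_h\gamma^h\phi(s_h,a_h)\in\mathbb R^d$ with $\|\phi(\tau)\|\le X$, where $X\ge1$. Write $x^\pi=\mathbb E_\pi\phi(\tau)$, and assume $\{x^\pi:\pi\in\Pi\}$ is compact. Norms are Euclidean or operator norms unless marked otherwise.

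### 3.1 Policy Alignment with a Black-Box Lower Level

**Lower Level (LL).** For a reward parameter $\theta\in\mathbb R^d$, define

$$V(\theta)=\max_{\pi\in\Pi}\langle\theta,x^\pi\rangle,\qquad \operatorname{gap}_\theta(\pi)=V(\theta)-\langle\theta,x^\pi\rangle .$$

An exact solver returns a policy $\pi_\theta$ with zero gap, and we write $x_\theta=x^{\pi_\theta}$. A $\zeta$-accurate solver returns $\hat\pi_\theta$ with gap at most $\zeta$. The answer may be random. Its law is any fixed measurable function of $\theta$, and calls are independent.

**Upper Level (UL).** Evaluating a policy returns an independent sample $Y\in[-W,W]$ with mean $u(\pi)$. The designer seeks a reward whose policy has small regret,

$$\operatorname{Reg}(\pi)=\sup_{\pi'\in\Pi}u(\pi')-u(\pi).$$

### 3.2 Reinforcement Learning from Human Feedback as a Special Case

A Bradley–Terry annotator with trajectory utility $U$ prefers $\tau$ to $\tau'$, written $y=1$, with probability $\sigma(U(\tau)-U(\tau'))$. Here $\sigma$ is the logistic function. The target is $u(\pi)=\mathbb E_\pi U(\tau)$.

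To evaluate $\pi$, draw $\tau$ from $\pi$ and $\tau'$ from a fixed reference policy. Request up to $m$ independent labels for this pair and return

$$Y=\sum_{j=1}^m\frac1j\Big(\mathbf 1\{y_1=\dots=y_j=1\}-\mathbf 1\{y_1=\dots=y_j=0\}\Big).\tag{1}$$

This is a truncated form of inverse binomial sampling (van Opheusden et al., 2020). Its conditional mean tends geometrically to $U(\tau)-U(\tau')$.

PARL uses a different upper objective. Over rewards $r$ and policies $\pi$ optimal for $r$, it maximizes

$$G(r,\pi)=\mathbb E_{\tau,\tau'\sim\pi,\;y}\big[\log\sigma\big((2y-1)(r(\tau)-r(\tau'))\big)\big].\tag{2}$$

**Proposition 1 (Likelihood does not measure alignment).**

(a) Consider a finite MDP with finite horizon, and let $r$ range over all functions of $(h,s,a)$. For any annotator and any $\varepsilon\ge0$, the set of policies occurring in $\varepsilon$-maximizers of (2) is unchanged when all labels are reversed.

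(b) There is an instance with $d=1$ and $u(\pi)=x^\pi$ in which maximizing (2) over linear rewards selects the worst policy. So does maximum likelihood on the population data of any fixed policy.

The regrets of a policy under $U$ and $-U$ sum to $\max u-\min u$. In case (a), every solution therefore loses at least half of this range for one of the two annotators. Replacing (2) by the true utility is still not enough.

**Proposition 2 (Standard smoothing leaves plateaus).** In both instances below, $u$ is exactly linear in $x^\pi$ and has range $[0,1]$. The hypergradient is that of the expected utility at reward parameter $0$.

(a) There is an MDP with horizon $H$ and $d=1$ in which entropy regularization at any temperature $\alpha>0$ gives hypergradient at most $2^{-H}/\alpha$ and regret at least $1-2^{-H}$.

(b) Fix any smooth positive density for additive reward noise, with Fisher information of trace $\mathcal I<\infty$. There is a one-step MDP in which the hypergradient has norm at most $\sqrt{\mathcal I}\,e^{-d/5}$ and the expected regret is at least $1-e^{-2d/5}$.

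Both propositions are proved in Appendix D.

## 4 Proposed Approach: Calibrated Hypergradient Ascent

Fix a level $\beta>0$ and a symmetric matrix $L\succ0$. Given the design parameter $\nu$, the solver receives $\theta=\nu+L\xi$ with $\xi\sim\mathcal N(0,I)$. As in PARL, the upper objective is a utility plus a regularizer:

$$J_L(\nu)=\mathbb E\,u(\pi_\theta)+Z_L(\nu),\qquad Z_L(\nu)=\mathbb E\langle L\xi,x_\theta\rangle-\tfrac\beta2\|\nu\|^2.\tag{3}$$

The first term of $Z_L$ is the payoff that the policy collects from the noise. It plays the role of an entropy bonus.

**The hypergradient.** The function $V_L(\nu)=\mathbb EV(\nu+L\xi)$ is smooth and convex. Since $x_\theta=\nabla V(\theta)$ almost everywhere, $\nabla V_L=\mathbb Ex_\theta$. Differentiating the Gaussian density gives $\nabla^2V_L=\mathbb E[x_\theta\xi^\top]L^{-1}$. Hence the response matrix

$$A:=L\,\mathbb E[x_\theta\xi^\top]=L\,\nabla^2V_L(\nu)\,L$$

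is symmetric and positive semidefinite. Moreover $\mathbb E\langle L\xi,x_\theta\rangle=V_L(\nu)-\langle\nu,\nabla V_L(\nu)\rangle$, whose gradient is $-\nabla^2V_L(\nu)\nu$. With $L$ held fixed, we obtain

$$L\nabla J_L(\nu)=\mathbb E[u(\pi_\theta)\xi]-(A+\beta L^2)L^{-1}\nu.\tag{4}$$

**Calibration.** We call $L$ *$\kappa$-calibrated* at $(\nu,\beta)$ if

$$C:=A/\beta+L^2-I\quad\text{satisfies}\quad\|C\|\le\kappa.\tag{5}$$

Roughly, in every direction either the solver responds to the noise or the noise has reached unit scale. The equation $C=0$ is the optimality condition of the convex problem

$$\min_{L\succ0}\ \Psi(L):=\mathbb EV(\nu+L\xi)+\tfrac\beta2\|L\|_F^2-\beta\log\det L.\tag{6}$$

Solving (6) takes solver calls and rollouts, but no evaluations.

**The update.** When $C=0$, the natural gradient step simplifies by (4) to

$$\nu+\beta^{-1}L^2\nabla J_L(\nu)=\beta^{-1}L\,\mathbb E[u(\pi_\theta)\xi].\tag{7}$$

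> **Algorithm 1: Calibrated hypergradient ascent**
>
> **Input:** accuracy $\varepsilon$, failure probability $p$, and any $\nu_0$ with $\|\nu_0\|\le1$.
>
> Set $\beta_k=2^{-k}X$. Let $K$ be the first index with $\beta_K<\varepsilon/(7d)$, and set $p_k=2^{k-K-1}p$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Calibrate $L_k$ at $(\nu_k,\beta_k)$ by Lemma 1, with failure probability $p_k$.
> 2. Draw $N_k=\lceil10^4W^2\beta_k^{-2}\log(1/p_k)\rceil$ standard Gaussian vectors $\xi_i$. Call the solver on each $\nu_k+L_k\xi_i$, and evaluate its answer to obtain $Y_i$.
> 3. Set $\nu_{k+1}=\dfrac{L_k}{\beta_kN_k}\sum_iY_i\xi_i$.
>
> **Output:** the solver's policy for $\nu_K$.

## 5 Convergence Analysis

We make one assumption relating the utility to the reward model.

**Assumption 1 (Approximately linear utility).** There are $c\in\mathbb R$, $g\in\mathbb R^d$ with $\|g\|\le1/100$, $\varepsilon_{\rm app}\ge0$ and $\eta\in[0,1]$ such that the error $\operatorname{err}(\pi):=u(\pi)-c-\langle g,x^\pi\rangle$ satisfies

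$$|\operatorname{err}(\pi)|\le\varepsilon_{\rm app}+\eta\operatorname{gap}_g(\pi)\qquad\text{for all }\pi\in\Pi.$$

The bound on $g$ is a normalization: any known bound reduces to it by rescaling the features. The assumption concerns only expected utilities, so $U$ need not be linear or additive on trajectories. For example, it holds with zero error, after rescaling, in Proposition 1(b).

Our first lemma shows that calibration is possible. For $0<\beta\le X$, put

$$\lambda=\frac{\beta}{10X},\qquad\mathcal L=\{L=L^\top:\lambda I\preceq L\preceq I\},\qquad\omega^2=4dX\sqrt{X\zeta/\lambda}.$$

**Lemma 1.** For every $\nu$:

(a) Problem (6) has a unique minimizer $L^*$. It is $0$-calibrated and lies in $\mathcal L$.

(b) For $L\in\mathcal L$, a $\zeta$-accurate solver satisfies $\mathbb E\|x^{\hat\pi_\theta}-x_\theta\|^2\le\omega^2$.

(c) If $\omega^2\le p\lambda^6\beta^2/3$, projected stochastic gradient descent finds a $\lambda$-calibrated $L\in\mathcal L$ with probability at least $1-p$. It uses $\widetilde O(d\lambda^{-8}/p)$ solver calls, with one rollout each.

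The next lemma is the geometric core. It says that reward errors inside the noise ellipsoid barely change the ranking of policies. Define

$$\Delta(y)=V(\nu+Ly)+V(\nu-Ly)-2V(\nu).$$

**Lemma 2.** Let $L$ be $\frac1{10}$-calibrated at $(\nu,\beta)$. Then:

(a) $\langle Ly,x^\pi-x^{\pi'}\rangle\le\operatorname{gap}_\nu(\pi)+\operatorname{gap}_\nu(\pi')+\Delta(y)$ for all $y,\pi,\pi'$.

(b) $0\le\Delta(y)\le\mathbb E\Delta(\xi)$ whenever $\|y\|\le3/4$.

(c) $\mathbb E\Delta(\xi)+2\,\mathbb E\operatorname{gap}_\nu(\pi_\theta)=2\operatorname{tr}A\le2.2\,\beta d$.

We measure estimation error by its effect on this ranking, through the seminorm

$$|y|_*=\sup_{\pi,\pi'}\frac{\langle Ly,x^\pi-x^{\pi'}\rangle}{\operatorname{gap}_\nu(\pi)+\operatorname{gap}_\nu(\pi')+3\beta d}.\tag{8}$$

**Lemma 3.** Let $L$ be $\frac1{10}$-calibrated at $(\nu,\beta)$. Then $|y|_*\le\frac43\|y\|$ for all $y$. Let $(Y_i,\xi_i)_{i\le N}$ be i.i.d., with $|Y_i|\le W$ and $\xi_i\sim\mathcal N(0,I)$. For $p\le1/e$, with probability at least $1-p$,

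$$\Big|\frac1N\sum_iY_i\xi_i-\mathbb E[Y_1\xi_1]\Big|_*\le8W\sqrt{\frac{\log(1/p)}N}.$$

The lemmas are proved in Appendix C. We can now answer question (i).

**Theorem 1 (Stationarity implies alignment).** Suppose Assumption 1 holds and the solver is exact. Let $L$ be $\frac1{10}$-calibrated at $(\nu,\beta)$, and let $s$ be the standard deviation of $\operatorname{err}(\pi_\theta)$. If

$$\|\nabla J_L(\nu)\|+s\le\beta/2,$$

then

$$\max\big\{\operatorname{Reg}(\pi_\nu),\ \mathbb E\operatorname{Reg}(\pi_\theta)\big\}\le2\varepsilon_{\rm app}+2.2(1+\eta)\beta d.$$

In particular, suppose $\eta=0$ and $\beta\ge4\varepsilon_{\rm app}$. Then $\|\nabla J_L(\nu)\|\le\beta/4$ implies regret at most $3\beta d$.

Taking $\beta=4\varepsilon_{\rm app}+\varepsilon/(3d)$ in the last statement gives regret at most $\varepsilon+12d\,\varepsilon_{\rm app}$.

**Remark 1 (Such points exist).** Let $\beta\le X$. The minimizer $L^*(\nu)$ is unique and lies in a compact set, so it is continuous in $\nu$. With $L=L^*(\nu)$, the right side of (7) is a bounded continuous function of $\nu$. By Brouwer's theorem it has a fixed point, which is exactly calibrated and exactly stationary.

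**Remark 2 (Concave utilities).** Replace $\mathbb Eu(\pi_\theta)$ in (3) by $F(\bar x)$, where $\bar x=\mathbb Ex_\theta$ and $F$ is concave and differentiable with $\|\nabla F\|\le1/100$. The hypergradient at $\nu$ equals that of the linear utility with $g=\nabla F(\bar x)$. If $L$ is $\frac1{10}$-calibrated and this gradient has norm at most $\beta/2$, Theorem 1 gives $V(g)-\langle g,\bar x\rangle\le2.2\beta d$. By concavity, no mixture of policies improves $F$ by more than $2.2\beta d$.

**Theorem 2 (Global convergence).** Let $0<\varepsilon\le X$, $p\in(0,1)$ and $\ell=\log(20dX/\varepsilon)$. Suppose Assumption 1 holds with

$$\varepsilon_{\rm app}\le\frac{\varepsilon}{700\,d},\qquad\eta\le\frac1{700\,d\sqrt\ell}.\tag{9}$$

Let the solver be $\zeta$-accurate, where $\zeta$ is at most a sufficiently small fixed polynomial in $p$ and $\varepsilon/(dX)$. Then, with probability at least $1-p$, Algorithm 1 returns a policy with regret at most $\varepsilon$. It uses

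$$O\big(W^2d^2\varepsilon^{-2}\log(2/p)+\ell\big)$$

evaluations, in $O(\ell)$ batches. It makes one solver call per evaluation and $\widetilde O\big(d(dX/\varepsilon)^8/p\big)$ further calls.

The dependence of the data on the current reward is what permits $\eta>0$. As the sampled policies improve, the model's error on them shrinks, and this allows a smaller $\beta$.

**Corollary 1 (RLHF).** Consider a Bradley–Terry annotator whose utility $U$ has range at most $R$, and who gives independent labels when a pair is repeated. Let $\varepsilon\le1$. Suppose $\mathbb E_\pi U$ satisfies Assumption 1 with $\varepsilon_{\rm app}\le\varepsilon/(1400d)$, and that $\eta$ and $\zeta$ are as in Theorem 2. Then Algorithm 1 with evaluations (1) finds a $2\varepsilon$-optimal policy with probability at least $1-p$, using $\widetilde O(e^Rd^2/\varepsilon^2)$ labels.

This saves a factor $d$ in labels over Schlaginhaufen et al. (2025) and does not need their exactly linear preference model. Their method uses far fewer solver calls and only one label per pair.

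## 6 Optimality of the Tolerances

We now answer question (ii). A *black-box designer* calls an exact solver adaptively, possibly at random. It sees the expected features and the exact utility of every returned policy. It outputs one of these policies or a mixture of them.

**Theorem 3.** Let $Q\ge1$ and $d\ge4\log(4Q)$. For every black-box designer making at most $Q$ calls, there is a one-step instance with $X=100$ and $|u|\le1$ on which its regret is $1$ with probability at least $1/2$. The instance satisfies Assumption 1 with each of

$$(\varepsilon_{\rm app},\eta)=\Big(\frac{2\log(4Q)}d,\,0\Big)\qquad\text{and}\qquad(\varepsilon_{\rm app},\eta)=\Big(0,\,\frac{4\log(4Q)}d\Big).$$

For $Q$ polynomial in $d$, neither factor $d$ in (9) can be improved by more than a polylogarithmic factor. The same holds for the term $d\,\varepsilon_{\rm app}$ following Theorem 1. In the worst case, calibrated stationary points are thus nearly as good as the output of any efficient black-box designer.

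## 7 Conclusion

With calibrated reward noise and an approximately linear utility, a local condition on the hypergradient certifies global alignment. The resulting algorithm tolerates nearly as much model error as any efficient black-box method can. The results require a globally near-optimal lower-level solver, and our bound on the number of solver calls is a large polynomial. Reducing that bound, and proving convergence while the features are being learned, remain open.

# Appendix

For a unit vector $v$, write $\xi_v=\langle v,\xi\rangle$. We use two standard facts.

- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). If $f$ is $b$-Lipschitz, then $\mathbb Ee^{tf(\xi)}\le\exp(t\,\mathbb Ef(\xi)+t^2b^2/2)$.
- **Spherical caps** (Ball, 1997, Lemma 2.2). If $v$ is uniform on the unit sphere, $\|w\|=1$ and $0\le t<1$, then $\Pr(\langle v,w\rangle\ge t)\le e^{-dt^2/2}$.

## A Proof of Theorem 1

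Since $\eta\le1$, Assumption 1 gives $u(\pi')\le c+V(g)+\varepsilon_{\rm app}$ for every $\pi'$. It also gives $u(\pi)\ge c+V(g)-\varepsilon_{\rm app}-(1+\eta)\operatorname{gap}_g(\pi)$. Therefore

$$\operatorname{Reg}(\pi)\le2\varepsilon_{\rm app}+(1+\eta)\operatorname{gap}_g(\pi).\tag{10}$$

By symmetry of $A$,

$$\mathbb E[\langle g,x_\theta\rangle\xi]=AL^{-1}g.\tag{11}$$

Put $z=L^{-1}(g-\nu)$. Substituting (11) and (5) into (4) gives

$$L\nabla J_L(\nu)=\beta(I+C)z-\beta Lg+\mathbb E[\operatorname{err}(\pi_\theta)\xi].$$

The last vector has norm at most $s$, by Cauchy–Schwarz in each direction. Since $A\succeq0$, calibration implies $L^2\preceq1.1I$, so $\|L\|\le1.05$. Also $\|(I+C)^{-1}\|\le10/9$. Hence

$$\|z\|\le\frac{10}9\Big(\frac{1.05}2+\frac{1.05}{100}\Big)<\frac34 .$$

For any policy $\pi$, parts (a) and (b) of Lemma 2 now yield

$$\operatorname{gap}_g(\pi)=\langle Lz,x_g-x^\pi\rangle+\operatorname{gap}_\nu(\pi)-\operatorname{gap}_\nu(\pi_g)\le2\operatorname{gap}_\nu(\pi)+\mathbb E\Delta(\xi).$$

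By Lemma 2(c), the right side is at most $2.2\beta d$ for $\pi=\pi_\nu$. The same bound holds in expectation for $\pi=\pi_\theta$. Apply (10).

For the last statement, note that $s\le\varepsilon_{\rm app}\le\beta/4$ when $\eta=0$, and that $\beta/2+2.2\beta d\le3\beta d$. ∎

## B Proof of Theorem 2 and Corollary 1

**Step 1: a potential.** Define

$$D(\nu)=\sup_{\pi,\pi'}\Big\{\langle g-\nu,x^\pi-x^{\pi'}\rangle-\tfrac12\operatorname{gap}_g(\pi)-\tfrac12\operatorname{gap}_g(\pi')\Big\}.$$

Applying the definition to the pairs $(\pi,\pi_\nu)$ and $(\pi_g,\pi)$ gives, respectively,

$$\operatorname{gap}_\nu(\pi)\le\tfrac32\operatorname{gap}_g(\pi)+D(\nu),\qquad\operatorname{gap}_g(\pi)\le2\operatorname{gap}_\nu(\pi)+2D(\nu).\tag{12}$$

We prove by induction that $D(\nu_k)\le3\beta_kd$. Initially, $D(\nu_0)\le2X\|g-\nu_0\|\le3Xd$.

Put $\underline\beta=\varepsilon/(7d)$. Choose $\zeta\le\underline\beta/4$ so small that the hypothesis of Lemma 1(c) holds at every stage, with $p_k$ in place of $p$. A polynomial bound as in the theorem suffices. This also ensures $\omega\le\beta_k/2$.

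Fix a stage $k<K$, condition on the past, and drop the index $k$. Assume $D(\nu)\le3\beta d$ and that calibration succeeds. Then $L\in\mathcal L$ and $\|C\|\le\lambda\le1/10$.

**Step 2: the error of one update.** Set

$$\tilde e=\operatorname{err}(\hat\pi_\theta)+\langle g,x^{\hat\pi_\theta}-x_\theta\rangle,\qquad n=\frac1N\sum_iY_i\xi_i-\mathbb E[Y\xi].$$

By (11), $\mathbb E[Y\xi]=AL^{-1}g+\mathbb E[\tilde e\xi]$. Since $I-A/\beta=L^2-C$, the next iterate satisfies $g-\nu^+=Ly$, where

$$y=Lg-CL^{-1}g-\frac{\mathbb E[\tilde e\xi]}\beta-\frac n\beta.\tag{13}$$

Each of the first two terms has norm at most $1/100$.

**Step 3: the bias.** For a unit vector $v$, Assumption 1 and Lemma 1(b) give

$$|\mathbb E[\tilde e\,\xi_v]|\le\varepsilon_{\rm app}+\eta\,\mathbb E\big[\operatorname{gap}_g(\pi_\theta)|\xi_v|\big]+2\|g\|\omega.$$

The first and last terms are each at most $\beta/100$.

For the middle term, (12) and Lemma 2(c) give $\mathbb E\operatorname{gap}_g(\pi_\theta)\le2.2\beta d+6\beta d\le9\beta d$. We also have $\operatorname{gap}_g\le X$ and $\mathbb E[|\xi_v|\mathbf 1\{|\xi_v|>t\}]\le e^{-t^2/2}$. Splitting at $t=\sqrt{2\ell}$ gives

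$$\mathbb E\big[\operatorname{gap}_g(\pi_\theta)|\xi_v|\big]\le9\beta d\sqrt{2\ell}+Xe^{-\ell}\le14\beta d\sqrt\ell .$$

By (9), the middle term is at most $2\beta/100$. So $\|\mathbb E[\tilde e\xi]\|\le4\beta/100$.

**Step 4: contraction.** The first three terms of (13) have total norm at most $6/100$. By Lemma 3, their sum has seminorm at most $1/12$. The same lemma and the choice of $N$ give $|n/\beta|_*\le1/12$, with probability at least $1-p_k$. On that event, $|y|_*\le1/6$. By (8) and (12),

$$\langle g-\nu^+,x^\pi-x^{\pi'}\rangle\le\tfrac16\Big(\tfrac32\operatorname{gap}_g(\pi)+\tfrac32\operatorname{gap}_g(\pi')+2D(\nu)+3\beta d\Big).$$

Thus $D(\nu^+)\le D(\nu)/3+\beta d/2\le3(\beta/2)d$, which closes the induction.

**Step 5: conclusion.** The total failure probability is at most $2\sum_{k<K}p_k\le p$. On the success event, $D(\nu_K)\le3\underline\beta d$. By (10) and (12), the output has regret at most

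$$2\varepsilon_{\rm app}+(1+\eta)(2\zeta+6\underline\beta d)\le7\underline\beta d=\varepsilon.$$

We have $K=O(\ell)$, $\beta_k\ge2^{K-1-k}\underline\beta$ and $1/p_k=2^{K+1-k}/p$. The sums $\sum_k\beta_k^{-2}\log(1/p_k)$ and $\sum_k\beta_k^{-8}/p_k$ are therefore bounded by constant multiples of their last terms. This gives the stated counts. ∎

**Proof of Corollary 1.** Put $q=\sigma(U(\tau)-U(\tau'))$. Given the pair, (1) has mean

$$\sum_{j\le m}\frac{q^j-(1-q)^j}{j}.$$

The infinite series equals $\log\frac q{1-q}=U(\tau)-U(\tau')$.

Let $b=1+e^R$, so that $\max\{q,1-q\}\le1-1/b$. The omitted tail has absolute value at most $(b/m)e^{-m/b}$. Set $\iota=\varepsilon/(1400d)$ and $m=\lceil b\log(1/\iota)\rceil$. Then the tail is at most $\iota$.

The mean evaluation is thus within $\iota$ of $\mathbb E_\pi U$ minus a constant, so it satisfies (9). Apply Theorem 2 with $W=1+\log m$. Each evaluation uses at most $m$ labels, and the true regret is at most $\varepsilon+2\iota$. ∎

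## C Proof of Lemmas

### C.1 Proof of Lemma 1

Write $M(L)=\mathbb E[x_\theta\xi^\top]$, so that $\|M\|\le X$. Let $\operatorname{sym}$ denote the symmetric part of a matrix.

**(a)** The function $\Psi$ is $\beta$-strongly convex. Since $\mathbb EV(\nu+L\xi)\ge V(\nu)$, it diverges at infinity and at the boundary of the positive definite cone. It therefore has a unique minimizer. Its gradient is

$$\nabla\Psi(L)=\operatorname{sym}M+\beta L-\beta L^{-1}=\operatorname{sym}(SL),\qquad S=\nabla^2V_L(\nu)+\beta I-\beta L^{-2}.$$

In an eigenbasis of $L\succ0$, the equation $SL+LS=0$ reads $(l_i+l_j)S_{ij}=0$, which forces $S=0$. Hence $C=LSL/\beta=0$ at $L^*$, and in particular $L^*\preceq I$.

Let $v$ be a unit eigenvector of $L^*$ with eigenvalue $l$. Then $\beta(1-l^2)=v^\top Av\le lX$. This implies $l\ge\beta/(2X)\ge\lambda$.

**(b)** Put $\mathcal B(w)=V(\theta+w)-V(\theta)-\langle w,x_\theta\rangle\ge0$ and $\hat x=x^{\hat\pi_\theta}$. Accuracy of the solver gives $V(\theta+w)\ge V(\theta)-\zeta+\langle w,\hat x\rangle$. For a unit vector $v$ and $t>0$, it follows that

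$$|\langle v,\hat x-x_\theta\rangle|\le\frac{\mathcal B(tv)+\mathcal B(-tv)+\zeta}{t}.$$

The Hessian of $V_L$ has norm at most $X/\lambda$ everywhere, so $\mathbb E\mathcal B(\pm tv)\le Xt^2/(2\lambda)$. Optimizing over $t$ gives $\mathbb E|\langle v,\hat x-x_\theta\rangle|\le2\sqrt{X\zeta/\lambda}$. Each coordinate of $\hat x-x_\theta$ is at most $2X$ in absolute value. Summing over the coordinates proves (b).

**(c)** We first bound the Lipschitz constant of $C$ on $\mathcal L$. For unit vectors $a,b$,

$$a^\top M(L)b=\int\langle a,x_\theta\rangle\,\langle b,L^{-1}(\theta-\nu)\rangle\,\mathcal N(d\theta;\nu,L^2).$$

Let $\dot L$ be a symmetric direction and put $\Theta=L^{-1}\dot L$. The derivative in that direction is

$$\mathbb E\Big[\langle a,x_\theta\rangle\Big(-\langle b,\Theta\xi\rangle+\langle b,\xi\rangle(\xi^\top\Theta\xi-\operatorname{tr}\Theta)\Big)\Big].$$

Since $\operatorname{Var}(\xi^\top\Theta\xi)\le2\|\Theta\|_F^2$, its absolute value is at most $3X\|\dot L\|_F/\lambda$. As $C=LM/\beta+L^2-I$ vanishes at $L^*$,

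$$\|C(L)\|\le\Big(\frac{X+3X/\lambda}\beta+2\Big)\|L-L^*\|_F\le\lambda^{-2}\|L-L^*\|_F.\tag{14}$$

Now run projected gradient descent on $\mathcal L$, starting from $I$, with step size $\alpha$. Use the stochastic gradient $\operatorname{sym}(\phi(\tau)\xi^\top)+\beta L-\beta L^{-1}$, where $\tau$ is a rollout of $\hat\pi_{\nu+L\xi}$. Its second moment in Frobenius norm is at most $\Gamma^2=144X^2d$. By (b) and Bessel's inequality, its bias has Frobenius norm at most $\omega$.

Let $r_t=\mathbb E\|L_t-L^*\|_F^2$. Strong convexity and Young's inequality give

$$r_{t+1}\le r_t-2\alpha\beta r_t+2\alpha\omega\sqrt{r_t}+\alpha^2\Gamma^2\le(1-\alpha\beta)r_t+\frac{\alpha\omega^2}\beta+\alpha^2\Gamma^2.$$

For $\alpha\beta\le1$, this yields $r_T\le de^{-\alpha\beta T}+\omega^2/\beta^2+\alpha\Gamma^2/\beta$.

Set $\rho=p\lambda^6$, $\alpha=\rho\beta/(3\Gamma^2)$ and $T=\lceil\log(3d/\rho)/(\alpha\beta)\rceil=\widetilde O(d\lambda^{-8}/p)$. Then $r_T\le\rho$. By Markov's inequality, $\|L_T-L^*\|_F\le\lambda^3$ with probability at least $1-p$. Apply (14). ∎

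### C.2 Proof of Lemma 2

**(a)** Add the two inequalities

$$V(\nu+Ly)\ge V(\nu)-\operatorname{gap}_\nu(\pi)+\langle Ly,x^\pi\rangle,$$

$$V(\nu-Ly)\ge V(\nu)-\operatorname{gap}_\nu(\pi')-\langle Ly,x^{\pi'}\rangle.$$

**(b)** The function $\Delta$ is convex and even, with $\Delta(0)=0$. It is therefore nonnegative and nondecreasing along rays. Write $y=\|y\|v$ with $v$ a unit vector. Apply Jensen's inequality twice, first conditionally on $\xi_v$:

$$\mathbb E\Delta(\xi)\ge\mathbb E\Delta(\xi_vv)=\mathbb E\Delta(|\xi_v|v)\ge\Delta\big(\sqrt{2/\pi}\,v\big)\ge\Delta(y).$$

The last step uses $\sqrt{2/\pi}>3/4$.

**(c)** Pointwise, $V(\theta)-V(\nu)+\operatorname{gap}_\nu(\pi_\theta)=\langle L\xi,x_\theta\rangle$. The right side has mean $\operatorname{tr}A$, and $\mathbb E\Delta(\xi)=2(\mathbb EV(\theta)-V(\nu))$. Finally, $A=\beta(I+C-L^2)\preceq1.1\beta I$. ∎

### C.3 Proof of Lemma 3

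Lemma 2(a) gives $|y|_*\le\max\{1,\Delta(y)/(3\beta d)\}$. Parts (b) and (c) then give $|y|_*\le1$ for $\|y\|\le3/4$, and $\mathbb E|\xi|_*\le2$. The first claim follows by homogeneity.

Let $n=N^{-1}\sum_iY_i\xi_i-\mathbb E[Y_1\xi_1]$, and let $\chi_i$ be independent uniform signs. For every nonnegative convex $F$,

$$\mathbb EF(n)\le\mathbb EF\Big(\frac2N\sum_i\chi_iY_i\xi_i\Big)\le\mathbb EF\Big(\frac{2W}N\sum_i\chi_i\xi_i\Big)=\mathbb EF\Big(\frac{2W}{\sqrt N}\,\xi\Big).$$

The first inequality is symmetrization. For the second, fix the $\xi_i$. The expectation over the signs is a convex function of $(Y_i)\in[-W,W]^N$, and it takes the same value at every vertex of this cube.

Choose $F(y)=\exp\big(t\sqrt N|y|_*/(2W)\big)$ with $t>0$. Gaussian concentration gives $\mathbb EF(n)\le\exp(2t+8t^2/9)$. By Chernoff's bound, with probability at least $1-p$,

$$|n|_*\le\frac{2W}{\sqrt N}\Big(2+\frac43\sqrt{2\log(1/p)}\Big)\le8W\sqrt{\frac{\log(1/p)}N}.\qquad∎$$

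## D Proofs of the Negative Results

### D.1 Proof of Theorem 3

Set $t^2=2\log(4Q)/d\le1/2$. For a unit vector $v$, take the action set $\{a:\|a\|\le t\}\cup\{v\}$, with

$$\phi(a)=100a,\qquad g=v/100,\qquad u(a)=\langle v,a\rangle\,\mathbf 1\{|\langle v,a\rangle|>t^2\}.$$

The best utility is $u(v)=1$. With $c=0$, the error is at most $t^2$ in absolute value. It is nonzero only on actions with $\operatorname{gap}_g\ge1-t^2\ge1/2$. So Assumption 1 holds with $(t^2,0)$ and with $(0,2t^2)$. Both bounds extend to randomized policies by averaging.

Let the solver break ties in favor of the ball, and return $0$ on the query $\theta=0$. If $\theta\ne0$ and $|\langle v,\theta\rangle|\le t\|\theta\|$, it returns $t\theta/\|\theta\|$, which has utility $0$. Call these answers *null*. They do not depend on $v$.

Fix the designer's random seed, and consider the queries it would make if every answer were null. Draw $v$ uniformly from the sphere. By the cap bound, with probability at least $1-2Qe^{-dt^2/2}=1/2$, all of these queries do receive null answers. The actual run then coincides with the null run, and the output has utility $0$. Averaging over the seed gives a fixed $v$ with the required property. ∎

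### D.2 Proof of Proposition 1

**(a)** Let $\pi$ be optimal for $r$, and let $\mathcal S_\pi$ be the set of triples $(h,s,a)$ that it visits with positive probability. Each has zero optimal advantage under $r$. Hence all policies that stay in $\mathcal S_\pi$ have the same $r$-value.

Define $\tilde r=-r$ on $\mathcal S_\pi$ and $\tilde r=-b$ elsewhere. Policies that stay in $\mathcal S_\pi$ have the same $\tilde r$-value as $\pi$. There are finitely many deterministic Markov policies, and the value of each one that leaves $\mathcal S_\pi$ tends to $-\infty$ as $b\to\infty$. So $\pi$ is optimal for $\tilde r$ when $b$ is large.

On trajectories of $\pi$, we have $\tilde r(\tau)=-r(\tau)$. Thus $G(\tilde r,\pi)$ under reversed labels equals $G(r,\pi)$ under the original labels. The argument is symmetric, so the two problems attain the same pairs of policy and objective value.

**(b)** The agent picks $a\in\{\pm1\}$, and the environment then draws an independent uniform sign $z$. Let $\phi(\tau)=a+3z$ and $U(\tau)=a-3z$. Then $u(\pi)=x^\pi=\mathbb E_\pi a$.

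For any data policy, the log-likelihood of the reward $\nu\phi$ is concave in $\nu$ and equals $-\log2$ at $\nu=0$. Its derivative there is

$$\tfrac12\,\mathbb E\Big[\tanh\Big(\tfrac{U(\tau)-U(\tau')}2\Big)\big(\phi(\tau)-\phi(\tau')\big)\Big].$$

If $z=z'$, the integrand is at most $2$. If $z\ne z'$, the two differences have opposite signs and magnitude at least $4$, so the integrand is at most $-4\tanh2<-3$. Each case has probability $1/2$, so the derivative is negative.

Consequently every $\nu\ge0$ has likelihood at most $-\log2$, under every data policy. A small negative $\nu$ does strictly better, including on the data of its own policy. Both procedures therefore choose $\nu<0$, whose policy is $a=-1$. ∎

### D.3 Proof of Proposition 2

**(a)** The agent makes $H$ binary choices, without discounting. The state records the time and whether all choices so far were $1$. The feature and the utility both equal the indicator that all $H$ choices are $1$.

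The entropy-regularized trajectory law is proportional to $e^{\nu\phi(\tau)/\alpha}$. The expected utility is therefore

$$q(\nu)=\frac{e^{\nu/\alpha}}{2^H-1+e^{\nu/\alpha}}.$$

This gives $q(0)=2^{-H}$ and $0\le q'(0)\le2^{-H}/\alpha$.

**(b)** For a unit vector $v$, take the action set $\{a\perp v:\|a\|\le1\}\cup\{v/2\}$, with $\phi(a)=a$ and $u(a)=2\langle v,a\rangle$. Only $v/2$ has nonzero utility. It can be optimal for $\theta$ only if $\langle v,\theta\rangle/2\ge\|\theta-\langle v,\theta\rangle v\|$, which implies $\langle v,\theta\rangle\ge(2/\sqrt5)\|\theta\|$.

Let $\theta$ have the given density $f$. By the cap bound and averaging, there is a $v$ for which the solver returns $v/2$ with probability $q\le e^{-2d/5}$. The expected regret is $1-q$. The hypergradient is $-\mathbb E[u(\pi_\theta)\nabla\log f(\theta)]$, and by Cauchy–Schwarz its norm is at most $\sqrt{q\,\mathcal I}$. ∎
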